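# A Hoffman-Type Theorem for the Proximal Point Method under Finitely Generated Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the whole sequence generated by the proximal point method for minimizing $f(\cdot,p)$ depends on $p$, where $f$ is a lower semicontinuous, jointly convex function on a Euclidean space. Minimizers need not be unique or even exist. We assume instead that $f$ has *finitely generated curvature*, which for smooth functions means that all Hessians lie in a cone spanned by finitely many matrices $aa^\top$. We prove that the sequence is then Lipschitz continuous in $p$ in the supremum norm, with a constant independent of the step sizes. There is a converse for weighted and tilted sums of translates of finite convex functions from a given family. Their minimizers are uniformly Lipschitz in the translations if and only if their proximal sequences are, and if and only if one finite set generates the curvature of the family. We also treat three primal-dual methods for functions with finitely generated curvature. When Kuhn–Tucker points exist, the steps are $O(1/n)$ and the primal sequence is Hölder continuous of order $1/2$ in the right-hand side, uniformly as long as the initial distance to these points is bounded. Both orders are optimal.

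**Key words:** Proximal point algorithm, Lipschitz stability, nonunique solutions, Hoffman bound, primal-dual methods.

**AMS 2020 Subject Classification:** 49J53, 90C31, 90C25, 65K05.

## 1 Introduction

Many algorithms for solving an inclusion $y\in T(x)$ are instances of the generalized proximal point method

$$y\in g_n(x_{n+1}-x_n)+T(x_{n+1})\quad\text{for } n=0,1,2,\dots \tag{1.1}$$

Rockafellar's classical method [19] has $g_n(x)=\lambda_nx$. Aragón Artacho and Gaydu [1] asked whether (1.1) is well-posed, in the sense that the entire sequence depends in a Lipschitz way on the data. They proved this, in the form of an Aubin property, when $T$ is metrically regular and the $g_n$ have small Lipschitz constants. They also proved a converse.

In convex optimization, metric regularity of the subdifferential forces the minimizer to be unique, see [2]. The theorem of [1] therefore says nothing about a linear program with an optimal face, or about a lasso problem with several solutions. For such problems the solution *set* is Lipschitz in the right-hand side, by results going back to Hoffman [12]. But the algorithm selects one point of that set, and the selection depends on the whole history of the iteration.

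Consider then a jointly convex function $f$ and the method

$$x_{n+1}=\operatorname{argmin}_z\Big\{f(z,p)+\frac{\lambda_n}{2}\|z-x_n\|^2\Big\}. \tag{1.2}$$

Nonexpansivity gives perturbation bounds that grow with $n$, as in [10]. Bounds independent of $n$ are usually derived from a contraction property, as in [5]. Even a unique, Lipschitz continuous solution does not by itself make the sequence Lipschitz, see Remark 3.7.

In this paper we identify a structural property, finitely generated curvature, under which two runs of (1.2) satisfy

$$\sup_n\|x_n-x_n'\|^2\le\|x_0-x_0'\|^2+C^2\|p-p'\|^2 . \tag{1.3}$$

The estimate is global and needs no growth condition or constraint qualification. The class contains all convex piecewise linear-quadratic functions, log-sum-exp, strongly convex functions with Lipschitz gradient, and all lower semicontinuous convex functions of one variable. It is stable under sums, affine substitutions and conjugation. A typical member is

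$$f(x,b)=\sum_{i=1}^m\varphi_i(\langle a_i,x\rangle-b_i). \tag{1.4}$$

This covers linear and convex quadratic programs with varying right-hand sides, and lasso or robust regression with varying observations. For (1.4), the constant in (1.3) depends on the vectors $a_i$ alone, and not on the convex functions $\varphi_i$ or the numbers $\lambda_n$.

The property is also necessary, in the following sense. Fix any family of finite convex losses, and form all weighted and tilted sums of their translates. If the minimizers are uniformly Lipschitz in the translations, then the curvature of the family is finitely generated. Thus, for such classes of problems, stability of the solutions is equivalent to stability of the algorithm. This is a counterpart of the equivalence in [1] for nonunique solutions.

Primal-dual methods behave differently. We consider the proximal method of multipliers, the primal-dual hybrid gradient method (PDHG) and the alternating direction method of multipliers (ADMM), applied to functions in our class. Their dual sequences can be discontinuous in the data. When Kuhn–Tucker points exist, their primal sequences are nevertheless Hölder continuous of order $1/2$, and this order cannot be improved even for the limit point. The proof uses an $O(1/n)$ bound on the last step. For general monotone inclusions the sharp order is $1/\sqrt n$ [9], and the linear rates known for linear programs, such as those in [15], depend on the right-hand side and the cost. Our bound depends on these only through the initial distance to the solutions.

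Several polyhedral cases of (1.3) are known. Dupuis and Ishii [7] proved the Lipschitz continuity of the Skorokhod map with normal reflection on a polyhedron, see also [13]. Meshulam [16] proved that products of projections onto finitely many affine subspaces have bounded orbits, see also [4]. Subgradient flows of piecewise linear convex functions are treated in [23]. The Lyapunov function in Lemma 3.1 adapts the invariant sets used in this line of work. Lemma 3.5 is a converse to the bounds of Stewart [24], Todd [26], and Forsgren and Sporre [8] for weighted least squares. Lemma 4.1 is in the spirit of results on products of paracontracting matrices [27]. To our knowledge, the general estimate, its converse and the primal-dual results are new. Our constants may grow exponentially with the dimension, and we do not try to optimize them.

Section 2 introduces the class of functions. Section 3 contains the Lipschitz estimate (Theorem 3.2), its extension to forward-backward methods (Theorem 3.4) and the converse (Theorem 3.6). Section 4 deals with primal-dual methods (Theorems 4.2 and 4.3).

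## 2 Background material

All spaces are Euclidean. Convex functions are proper and lower semicontinuous, and may take the value $+\infty$ unless they are called finite. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $H^\dagger$ for the pseudoinverse of a matrix $H$.

We use the following result of Rockafellar [19, Theorem 1]. If the $\lambda_n>0$ are bounded above, a proximal sequence for a convex function converges to a minimizer when there is one, and is unbounded otherwise.

For a finite set $\mathcal A\subset\mathbb R^d$, a vector $h$ and $\varepsilon\ge0$, put

$$K^{\mathcal A}_\varepsilon(h):=\Big\{\sum_{a\in\mathcal A}w_aa\ \Big|\ w_a\langle a,h\rangle\ge0\text{ whenever }|\langle a,h\rangle|>\varepsilon\Big\}.$$

This is a finitely generated convex cone, hence closed. We omit $\mathcal A$ when it is clear. Directly from the definition,

$$K_\varepsilon(h')\subset K_\varepsilon(h)\quad\text{for all } h' \text{ sufficiently close to } h. \tag{2.1}$$

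We denote by $\mathcal K(\mathcal A)$ the closed convex cone spanned by the matrices $aa^\top$, $a\in\mathcal A$.

**Definition 2.1.** *The curvature of a convex function $f$ is generated by $\mathcal A$ if*

$$\xi-\xi'\in K_0^{\mathcal A}(x-x')\quad\text{whenever }\xi\in\partial f(x)\text{ and }\xi'\in\partial f(x').$$

*If this holds for some finite $\mathcal A$, then $f$ has finitely generated curvature.*

The property persists when $f$ is multiplied by a positive number or an affine function is added to it. It also persists when $\mathcal A$ is enlarged or its elements are rescaled.

The next two lemmas are known, see [17] and [25] respectively. We include their short proofs.

**Lemma 2.2.** *Every compact set of symmetric positive definite matrices lies in $\mathcal K(\mathcal A)$ for some finite $\mathcal A$.*

*Proof.* Each such matrix is interior to a simplex of symmetric matrices with positive definite vertices. Finitely many of these simplices cover the set. Let $\mathcal A$ consist of orthonormal eigenbases of their vertices. $\square$

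**Lemma 2.3.** *Let $f$ be convex, let $Lx=Bx+c$ be affine with $f\circ L$ proper, and let $\xi\in\partial(f\circ L)(x)$. Then there are $u_k\to Lx$ and $\eta_k\in\partial f(u_k)$ with $B^\top\eta_k\to\xi$.*

*Proof.* Let $(z_k,u_k)$ minimize the strongly convex function

$$f(u)-\langle\xi,z\rangle+\tfrac12\|z-x\|^2+\tfrac k2\|u-Lz\|^2 .$$

The minimum is at most $f(Lx)-\langle\xi,x\rangle$. Hence $(z_k,u_k)$ is bounded and $u_k-Lz_k\to0$. Any cluster point $z$ of $z_k$ satisfies $f(Lz)-\langle\xi,z\rangle+\frac12\|z-x\|^2\le f(Lx)-\langle\xi,x\rangle$, so $z=x$. The optimality conditions give $\eta_k:=k(Lz_k-u_k)\in\partial f(u_k)$ and $B^\top\eta_k=\xi+x-z_k$. $\square$

**Proposition 2.4.**

(i) *If $f$ is finite and convex, $\nabla f$ is locally Lipschitz and $\nabla^2f\in\mathcal K(\mathcal A)$ almost everywhere, then $\mathcal A$ generates the curvature of $f$.*

(ii) *Let $\mathcal A$ and $\mathcal A'$ generate the curvatures of $f$ and $g$. Then $B^\top\mathcal A$ generates that of $x\mapsto f(Bx+c)$, and $\mathcal A\cup\mathcal A'$ generates that of $f+g$, provided these functions are proper.*

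(iii) *For every finite $\mathcal A$ there is a finite $\mathcal A^*$ such that*

$$w\in K_0^{\mathcal A}(h)\ \Longrightarrow\ h\in K_0^{\mathcal A^*}(w). \tag{2.2}$$

*Thus, if $\mathcal A$ generates the curvature of $f$, then $\mathcal A^*$ generates that of the conjugate $f^*$.*

(iv) *The following functions have finitely generated curvature: convex functions of one variable, $\log\sum_je^{x_j}$, strongly convex functions with Lipschitz gradient, and convex piecewise linear-quadratic functions.*

*Proof.* (i) The Hessians of a mollification $g$ of $f$ lie in $\mathcal K(\mathcal A)$. Integration along a segment gives

$$\nabla g(x)-\nabla g(x')=\sum_ad_a\langle a,x-x'\rangle a\quad\text{with } d_a\ge0.$$

This vector lies in the closed cone $K_0(x-x')$, and we pass to the limit.

(ii) Take subgradients $\xi,\xi'$ of the composition at $x,x'$, and approximate them as in Lemma 2.3. By (2.1), $\eta_k-\eta_k'\in K_0^{\mathcal A}(B(x-x'))$ for large $k$. Hence $B^\top(\eta_k-\eta_k')$ lies in the closed cone $K_0^{B^\top\mathcal A}(x-x')$, and so does $\xi-\xi'$. The curvature of $f(x_1)+g(x_2)$ is generated by $(\mathcal A\times\{0\})\cup(\{0\}\times\mathcal A')$. Composing with $x\mapsto(x,x)$ gives the claim on sums.

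(iii) Let $C(h)$ be the set of all $h'$ such that, for each $a\in\mathcal A$, the number $\langle a,h'\rangle$ is zero or has the same strict sign as $\langle a,h\rangle$. These sets form a finite family of polyhedral cones. Let $\mathcal A^*$ contain a finite generating set of each. If $w\in K_0^{\mathcal A}(h)$, then $\langle w,\cdot\rangle\ge0$ on $C(h)$. Since $h$ is a nonnegative combination of the generators of $C(h)$, we get (2.2). Finally, $\partial f^*=(\partial f)^{-1}$.

(iv) In one variable take $\mathcal A=\{1\}$. The Hessian of log-sum-exp has the form $\sum_{j<k}\pi_j\pi_k(e_j-e_k)(e_j-e_k)^\top$ with $\pi_j>0$, so (i) applies. The third case follows from (i) and Lemma 2.2.

Let $f$ be piecewise linear-quadratic, and let $f_t$ be its Moreau envelope, so that $\nabla f_t(x+t\xi)=\xi$ for $\xi\in\partial f(x)$. The map $\nabla f_1$ is piecewise affine [21, Proposition 12.30], with finitely many symmetric Jacobians $0\preceq H_j\preceq I$. For $0<t<1$, the map $\Theta:=I-(1-t)\nabla f_1$ is a bi-Lipschitz bijection and $\nabla f_t\circ\Theta=\nabla f_1$. So $\nabla^2f_t$ is almost everywhere one of the matrices $H_j(I-(1-t)H_j)^{-1}$.

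Let $\mathcal A$ consist of orthonormal eigenbases of the $H_j$. This set does not depend on $t$. For $\xi\in\partial f(x)$ and $\xi'\in\partial f(x')$, assertion (i) gives $\xi-\xi'\in K_0(x-x'+t(\xi-\xi'))$. Now take $t$ small and use (2.1). $\square$

## 3 Lipschitzian dependence of proximal iterates on the data

Fix vectors $(a_i,c_i)\in\mathbb R^d\times\mathbb R^q$, $i=1,\dots,m$, scaled so that $\|a_i\|\le1$. Let $\mathcal G$ be the class of convex functions on $\mathbb R^d\times\mathbb R^q$ whose curvature they generate. Put

$$\mathcal A:=\{a_1,\dots,a_m\},\qquad |p|:=\max_i|\langle c_i,p\rangle| .$$

For the function (1.4) with $\|a_i\|\le1$ we may take $c_i=-e_i$, and then $|b|=\|b\|_\infty$.

Write $\partial_xf(x,p)$ for the subdifferential of $f(\cdot,p)$ at $x$. For $f\in\mathcal G$ and $|p-p'|\le\varepsilon$ we have

$$\xi\in\partial_xf(x,p),\quad\xi'\in\partial_xf(x',p')\quad\Longrightarrow\quad\xi-\xi'\in K^{\mathcal A}_\varepsilon(x-x'). \tag{3.1}$$

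Indeed, apply Lemma 2.3 to the maps $z\mapsto(z,p)$ and $z\mapsto(z,p')$. By (2.1), $\xi-\xi'$ is a limit of vectors $\sum_iw_ia_i$ with $w_i(\langle a_i,x-x'\rangle+\langle c_i,p-p'\rangle)\ge0$ for all $i$. These vectors lie in $K_\varepsilon(x-x')$.

Let $\mathcal V$ be the finite family of all intersections of the subspaces $a_i^\perp$, including $\mathbb R^d$. Let $\alpha$ be the smallest nonzero value of $\|P_Va\|$ for $V\in\mathcal V$ and $a\in\mathcal A$, with $\alpha:=1$ if there is none. Set

$$C(\mathcal A):=(1+2/\alpha)^{\operatorname{rank}\mathcal A}.$$

The following lemma provides a Lyapunov function for the difference of two runs.

**Lemma 3.1.** *Let $\varepsilon>0$, $M\ge0$ and $r_k:=(1+(M+2)/\alpha)^k-1$. Define*

$$\Phi(h):=\max_{V\in\mathcal V}\big\{\|P_Vh\|^2+r_{\operatorname{codim}V}^2\,\varepsilon^2\big\}.$$

*Then*

$$\|h\|^2\le\Phi(h)\le\|h\|^2+r^2_{\operatorname{rank}\mathcal A}\,\varepsilon^2. \tag{3.2}$$

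*Moreover, if $V$ attains the maximum at $h$ and has codimension $k$, then*

$$\langle P_Vh,u\rangle\ge0\quad\text{whenever } u\in K_\varepsilon(h')\text{ and }\|h'-h\|\le M(r_k+1)\varepsilon. \tag{3.3}$$

*Proof.* The lower bound in (3.2) comes from $V=\mathbb R^d$, and the upper bound is clear. For the maximizing $V$, the lower bound gives $\|h-P_Vh\|\le r_k\varepsilon$.

Write $u=\sum_aw_aa$ as in the definition of $K_\varepsilon(h')$. It suffices to show that $w_a\langle a,P_Vh\rangle\ge0$ for each $a$. This is trivial if $P_Va=0$. Otherwise $W:=V\cap a^\perp$ belongs to $\mathcal V$ and has codimension $k+1$. By maximality,

$$\frac{\langle a,P_Vh\rangle^2}{\|P_Va\|^2}=\|P_Vh\|^2-\|P_Wh\|^2\ge(r_{k+1}^2-r_k^2)\varepsilon^2 .$$

Hence

$$|\langle a,P_Vh\rangle|\ge\alpha(r_{k+1}-r_k)\varepsilon=(M+2)(r_k+1)\varepsilon .$$

On the other hand,

$$|\langle a,h'-P_Vh\rangle|\le M(r_k+1)\varepsilon+r_k\varepsilon .$$

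So $\langle a,h'\rangle$ has the sign of $\langle a,P_Vh\rangle$, and its modulus exceeds $\varepsilon$. Therefore $w_a\langle a,P_Vh\rangle\ge0$. $\square$

In the main estimate, both the data and the function may change from step to step. It thus covers incremental methods, and stochastic methods run with common samples.

**Theorem 3.2.** *Let $f_n\in\mathcal G$ and $\lambda_n>0$, and let $p_n,p_n'$ be such that $f_n(\cdot,p_n)$ and $f_n(\cdot,p_n')$ are proper. Let*

$$x_{n+1}=\operatorname{argmin}_z\Big\{f_n(z,p_n)+\frac{\lambda_n}2\|z-x_n\|^2\Big\}, \tag{3.4}$$

*and let $x_n'$ be generated in the same way from $x_0'$ and $p_n'$. Then*

$$\sup_n\|x_n-x_n'\|^2\le\|x_0-x_0'\|^2+C(\mathcal A)^2\sup_n|p_n-p_n'|^2. \tag{3.5}$$

*Proof.* Take any $\varepsilon>0$ with $\varepsilon\ge\sup_n|p_n-p_n'|$, and use Lemma 3.1 with $M=0$. Put $\delta_n:=x_n-x_n'$. The optimality conditions and (3.1) give $\delta_n-\delta_{n+1}\in K_\varepsilon(\delta_{n+1})$.

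If $V$ attains the maximum in $\Phi(\delta_{n+1})$, then (3.3) yields $\langle P_V\delta_{n+1},\delta_n-\delta_{n+1}\rangle\ge0$. Hence $\|P_V\delta_{n+1}\|\le\|P_V\delta_n\|$, and so $\Phi(\delta_{n+1})\le\Phi(\delta_n)$. Now (3.5) follows from (3.2). $\square$

Part (i) of the next corollary contains Hoffman's Lipschitz estimate for linear systems. Part (ii) shows that errors in the data need not be summable.

**Corollary 3.3.** *Let $f\in\mathcal G$.*

(i) *If $\xi\in\partial_xf(x,p)$ and $f(\cdot,p')$ is proper, then $\xi\in\partial_xf(x',p')$ for some $x'$ with $\|x'-x\|\le C(\mathcal A)|p-p'|$.*

(ii) *In (3.4), let $f_n=f$, $\sup_n\lambda_n<\infty$ and $p_n\to p$. If $f(\cdot,p)$ is proper and has a minimizer, then $x_n$ converges to a minimizer of $f(\cdot,p)$.*

*Proof.* (i) Apply Theorem 3.2 to $f(z,p)-\langle\xi,z\rangle$, with $\lambda_n=1$ and both runs starting at $x$. The run for $p$ is constant. The run for $p'$ therefore stays within $C(\mathcal A)|p-p'|$ of $x$. Being bounded, it converges to a minimizer $x'$.

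(ii) Put $\varepsilon_N:=\sup_{n\ge N}|p_n-p|$. The run with the exact parameter $p$, started from $x_N$ at time $N$, converges to a minimizer $\bar x_N$. By (3.5), $\limsup_n\|x_n-\bar x_N\|\le C(\mathcal A)\varepsilon_N$. Since $\varepsilon_N\to0$, the sequence $x_n$ is Cauchy, and its limit lies in the closed set of minimizers. $\square$

Next we allow explicit gradient steps, with step sizes in the usual range.

**Theorem 3.4.** *Let $0<\ell<2$. In the setting of Theorem 3.2, let $h_n\in\mathcal G$ be finite functions such that, for every $p$, the gradient $\nabla_xh_n(\cdot,p)$ exists and is Lipschitz with constant $\ell\lambda_n$. Replace (3.4) by*

$$0\in\lambda_n(x_{n+1}-x_n)+\nabla_xh_n(x_n,p_n)+\partial_xf_n(x_{n+1},p_n).$$

*Then (3.5) holds with $C(\mathcal A)$ replaced by a constant depending only on $\mathcal A$ and $\ell$.*

*Proof.* Take $\varepsilon$ and $\delta_n$ as before, and put $C:=C(\mathcal A)$. Write $u:=\delta_n-\delta_{n+1}=u_1+u_2$, where $\lambda_nu_1$ is the difference of the two gradients and $\lambda_nu_2$ is the difference of the two subgradients. By (3.1),

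$$u_1\in K_\varepsilon(\delta_n),\qquad u_2\in K_\varepsilon(\delta_{n+1}). \tag{3.6}$$

By Corollary 3.3(i), the gradient and the subgradient of the second run also occur for the parameter $p_n$, at points displaced by at most $C\varepsilon$. The Baillon–Haddad inequality [3, Corollary 18.17] and monotonicity then give

$$\langle\delta_n,u_1\rangle\ge\ell^{-1}\|u_1\|^2-C\varepsilon\|u_1\|,\qquad\langle\delta_{n+1},u_2\rangle\ge-C\varepsilon\|u_2\|.$$

With $\nu:=(\|u\|^2+\|u_1\|^2)^{1/2}$, it follows that

$$\begin{aligned}\|\delta_n\|^2-\|\delta_{n+1}\|^2&=\|u\|^2-2\langle u,u_1\rangle+2\langle\delta_n,u_1\rangle+2\langle\delta_{n+1},u_2\rangle\\&\ge\|u\|^2-2\langle u,u_1\rangle+\tfrac2\ell\|u_1\|^2-6C\varepsilon\nu\\&\ge\nu(\beta\nu-6C\varepsilon).\end{aligned}\tag{3.7}$$

Here $\beta\in(0,1]$ depends only on $\ell$. It exists because $2/\ell>1$ makes the quadratic form positive definite.

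Use Lemma 3.1 with $M:=(6C+1)/\beta$. Let $V$, of codimension $k$, attain the maximum in $\Phi(\delta_{n+1})$. If $\|u\|\le M(r_k+1)\varepsilon$, then (3.3) and (3.6) give $\langle P_V\delta_{n+1},u\rangle\ge0$, and $\Phi(\delta_{n+1})\le\Phi(\delta_n)$ as before. Otherwise both factors in the last line of (3.7) are at least $(r_k+1)\varepsilon$, so

$$\Phi(\delta_{n+1})\le\|\delta_{n+1}\|^2+r_k^2\varepsilon^2\le\|\delta_n\|^2\le\Phi(\delta_n).$$

In both cases $\Phi$ does not increase, and (3.2) completes the proof. $\square$

The converse rests on a fact about cones of matrices.

**Lemma 3.5.** *Let $\mathcal H$ be a convex cone of symmetric positive semidefinite matrices. Suppose that, for some $\kappa$,*

$$\|H_1z\|\le\kappa\|(H_1+H_2)z\|\quad\text{for all } H_1,H_2\in\mathcal H\text{ and all } z. \tag{3.8}$$

*Then $\mathcal H\subset\mathcal K(\mathcal B)$ for some finite set $\mathcal B$.*

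*Proof.* We argue by induction on the dimension, the case of dimension zero being trivial. We may assume that $\mathcal H$ is closed. Its elements of trace one form a compact set. So it suffices to fix $\bar H\in\mathcal H\setminus\{0\}$ and find a finite set that works for all $H\in\mathcal H$ near $\bar H$. Put $V:=\ker\bar H$ and $U:=V^\perp$.

For $H\in\mathcal H$ and $z\in V$, apply (3.8) to the matrices $H$ and $t\bar H$ and the vector $z_t:=z-t^{-1}\bar H^\dagger Hz$. We have $t\bar Hz_t=-P_UHz$, so letting $t\to\infty$ gives

$$\|Hz\|\le\kappa\|P_VHz\|\quad\text{for all } z\in V. \tag{3.9}$$

Write $H$ in blocks with respect to $U\oplus V$. By (3.8), and by (3.9) applied to $H_1+H_2$, the blocks $H_{VV}$ satisfy (3.8) with constant $\kappa^2$. By induction there are unit vectors $v_1,\dots,v_J\in V$, independent of $H$, such that

$$H_{VV}=\sum_jd_jv_jv_j^\top\quad\text{with } d_j\ge0 .$$

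Also, (3.9) shows that $H_{UV}=BH_{VV}$ for a linear map $B:V\to U$, depending on $H$, with $\|B\|\le\kappa$. Therefore

$$H=\sum_jd_j\begin{pmatrix}(\kappa^2+1)I&(Bv_j)v_j^\top\\ v_j(Bv_j)^\top&v_jv_j^\top\end{pmatrix}+\begin{pmatrix}H_{UU}-(\kappa^2+1)(\operatorname{tr}H_{VV})I&0\\0&0\end{pmatrix}.$$

Since $\|Bv_j\|\le\kappa$, the $j$th matrix in the sum belongs to a fixed compact set of positive definite matrices on $U\oplus\mathbb Rv_j$. The last matrix tends to $\bar H$ as $H\to\bar H$. For $H$ near $\bar H$ it thus belongs to a fixed compact set of positive definite matrices on $U$. Lemma 2.2, applied in these finitely many subspaces, gives the required set. $\square$

Let $\mathcal F$ be any nonempty family of finite convex functions on $\mathbb R^d$. By a *model over $\mathcal F$* we mean a function

$$f(x,b)=\sum_{k=1}^Nt_kf_k(x-b_k)-\langle y,x\rangle,\qquad b=(b_1,\dots,b_N)\in(\mathbb R^d)^N,$$

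with arbitrary $N$, $f_k\in\mathcal F$, $t_k>0$ and $y\in\mathbb R^d$. We put $\|b\|_\infty:=\max_k\|b_k\|$.

**Theorem 3.6.** *The following assertions are equivalent.*

(i) *There is $\kappa$ such that, for every model over $\mathcal F$ and all $b,b'$, each minimizer of $f(\cdot,b)$ lies within $\kappa\|b-b'\|_\infty$ of a minimizer of $f(\cdot,b')$.*

(ii) *There is $C$ such that, for every model over $\mathcal F$, all $b,b'$ and all $\lambda_n>0$, the proximal sequences for $f(\cdot,b)$ and $f(\cdot,b')$ from any common starting point satisfy $\sup_n\|x_n-x_n'\|\le C\|b-b'\|_\infty$.*

(iii) *One finite set generates the curvature of every member of $\mathcal F$.*

(iv) *There is a finite set $\mathcal B$ such that all Hessians of all mollifications of members of $\mathcal F$ lie in $\mathcal K(\mathcal B)$.*

*Proof.* (iv)⇒(iii). By Proposition 2.4(i), $\mathcal B$ generates the curvature of each mollification. For $g\in\mathcal F$, every point of $\operatorname{gph}\partial g$ is a limit of points in the graphs of the mollified gradients [21, Theorems 7.17 and 12.35]. Now use (2.1).

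(iii)⇒(ii). Let $\mathcal A$ be a generating set of unit vectors. By Proposition 2.4(ii), the curvature of a model is generated by the vectors $(a,c)$, where $a\in\mathcal A$ and $c$ has $-a$ in one block and zeros elsewhere. Then $|b|\le\|b\|_\infty$, and Theorem 3.2 gives (ii) with $C=C(\mathcal A)$.

(ii)⇒(i). Start at a minimizer and argue as in Corollary 3.3(i).

(i)⇒(iv). Let $\mathcal C$ be the set of finite positive combinations of translates of members of $\mathcal F$. For $g_1,g_2\in\mathcal C$ put $g(x,p):=g_1(x-p)+g_2(x)$. Take $\xi\in\partial_xg(x,p)$ and $\xi'\in\partial_xg(0,0)$. By (i) with $y=\xi'$, there is $x''$ with $\|x''\|\le\kappa\|p\|$ and $\xi'\in\partial_xg(x'',p)$. Monotonicity gives

$$\langle\xi-\xi',x\rangle\ge-\kappa\|p\|\,\|\xi-\xi'\|. \tag{3.10}$$

Let $\bar{\mathcal C}$ be the set of smooth functions that are pointwise limits of sequences in $\mathcal C$. It is a translation invariant convex cone. It contains the mollifications in (iv), since these are limits of Riemann sums. Subgradients of the approximating functions converge to the gradient of a smooth limit [18, Theorem 24.5]. Hence (3.10) holds for $g_1,g_2\in\bar{\mathcal C}$ as well.

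The convex cone $\mathcal H:=\{\nabla^2g_1(0)\mid g_1\in\bar{\mathcal C}\}$ contains all the Hessians in (iv). Let $H_1,H_2\in\mathcal H$ and $H:=H_1+H_2$. Replace $(x,p)$ by $(tx,tp)$ in (3.10), divide by $t^2$ and let $t\downarrow0$. We obtain

$$\langle Hx-H_1p,x\rangle\ge-\kappa\|p\|\,\|Hx-H_1p\|\quad\text{for all } x,p.$$

Take $z:=H^\dagger H_1p$ and $x:=z-\eta H^\dagger z$ with $\eta>0$. The range of $H_1$ lies in that of $H$, so $Hx-H_1p=-\eta z$. Dividing by $\eta$ and letting $\eta\downarrow0$ gives $\|z\|\le\kappa\|p\|$. Thus $\|H_1H^\dagger\|=\|H^\dagger H_1\|\le\kappa$. Since $H_1=H_1H^\dagger H$, condition (3.8) holds, and Lemma 3.5 gives (iv). $\square$

**Remark 3.7.** The Euclidean norm on $\mathbb R^2$ violates (iv), because its Hessians have rank one and infinitely many different ranges.

Joint convexity cannot be dropped from Theorem 3.2. Consider

$$f(s,t;p)=\tfrac12t^2+\tfrac12(s-t)_+^2+\tfrac12(-s-t)_+^2-ps .$$

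This function is convex and piecewise quadratic in $(s,t)$, and its unique minimizer $(2p,|p|)$ is Lipschitz in $p\in\mathbb R$. The proximal sequence from $(0,1)$ with $\lambda_n=1$ equals $(np,2^{-n})$ as long as $n|p|\le2^{-n}$. Its distance from the sequence for $p=0$ is therefore at least of order $|p|\log(1/|p|)$.

## 4 Hölderian dependence of primal-dual iterates on the data

Let $\psi$ and $\varphi$ be convex functions with finitely generated curvature, and consider the problem

$$\text{minimize}\quad\psi(x)+\varphi(Ax-b). \tag{4.1}$$

Its Kuhn–Tucker points are the solutions $z=(x,\mu)$ of $y\in T(z)$, where

$$T(x,\mu):=\big(\partial\psi(x)+A^\top\mu\big)\times\big(\partial\varphi^*(\mu)-Ax\big),\qquad y:=(0,-b).$$

Choose $s>0$, $\theta\in\{0,1\}$ and a symmetric positive definite matrix $Q\succeq\theta sA^\top A$. We study the following instance of (1.1):

$$y\in G(z_{n+1}-z_n)+T(z_{n+1}),\qquad G:=\begin{pmatrix}Q&-\theta A^\top\\-\theta A&s^{-1}I\end{pmatrix}\succeq0. \tag{4.2}$$

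For $\theta=0$ this is the proximal method of multipliers [20]. For $\theta=1$ and $Q$ a multiple of the identity, it is PDHG [6, 11]. For $\theta=1$, $A$ injective and $Q=sA^\top A$, it is ADMM with the $\varphi$-block updated first. See [14] for recent work on semidefinite proximal terms.

All constants in this section depend only on $A,Q,s,\theta$ and on the sets generating the curvatures of $\psi$ and $\varphi$. When $\psi$ and $\varphi$ are separable, as in linear programming, these sets can be taken to be the coordinate bases.

The mapping $(G+T)^{-1}$ is single-valued, everywhere defined and Lipschitz, with a constant depending only on $A,Q,s$. For $\theta=0$ this holds because $G$ is positive definite and $T$ is maximal monotone. For $\theta=1$ it follows from the triangular form

$$(G+T)(x,\mu)=\big(Qx+\partial\psi(x)\big)\times\big(s^{-1}\mu+\partial\varphi^*(\mu)-2Ax\big).$$

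Thus $z_{n+1}=F_b(z_n):=(G+T)^{-1}(Gz_n+y)$. With the seminorm $\|v\|_G:=\langle Gv,v\rangle^{1/2}$, there is a constant $L$ such that

$$\|F_b(z)-F_{b'}(z')\|\le L\big(\|z-z'\|_G+\|b-b'\|\big). \tag{4.3}$$

Let $\mathcal B$ be the generating set for $\psi(x)+\varphi^*(\mu)$ given by Proposition 2.4. Let $S$ be the skew-symmetric map $S(x,\mu):=(A^\top\mu,-Ax)$. Call a pair $(v,v^+)$ *admissible* if

$$\|v^+\|\le L\|v\|_G\quad\text{and}\quad w:=G(v-v^+)-Sv^+\in K_0^{\mathcal B}(v^+).$$

Every pair $(z-z',F_b(z)-F_b(z'))$ is admissible, and admissibility is preserved by positive scaling. Admissible pairs satisfy

$$\|v\|_G^2-\|v^+\|_G^2=\|v-v^+\|_G^2+2\langle w,v^+\rangle,\qquad\langle w,v^+\rangle\ge0. \tag{4.4}$$

The next lemma says that the iteration cannot change direction much without losing speed.

**Lemma 4.1.** *There is a constant $\eta\in(0,1)$ with the following property. If the pairs $(v_n,v_{n+1})$, $0\le n<N$, are admissible, $\|v_0\|_G=1$ and $\|v_N\|_G^2\ge1-\eta$, then $\|v_N-v_0\|_G\le1/2$.*

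*Proof.* We first show that each vector $\hat v$ has a radius $\rho\in(0,1/2]$ such that

$$\langle G(v-v^+),\hat v\rangle\le4\langle w,v^+\rangle \tag{4.5}$$

for all admissible pairs with $\|v-\hat v\|_G\le\rho$ and $\|v^+-\hat v\|_G\le\rho$.

If not, there are admissible pairs $(v_k,v_k^+)$ violating (4.5), both members of which tend to $\hat v$ in the seminorm. The $v_k^+$ are bounded, so we may assume that $v_k^+\to\bar v$. Then $G\bar v=G\hat v$ and $w_k\to\bar w:=-S\bar v$. Moreover,

$$\langle G(v_k-v_k^+),\hat v\rangle=\langle w_k+Sv_k^+,\bar v\rangle=\langle w_k,\bar v\rangle+\langle\bar w,v_k^+\rangle .$$

For large $k$ we have $|\langle a,\bar v\rangle|\le2|\langle a,v_k^+\rangle|$ for every $a\in\mathcal B$. Writing $w_k=\sum_at_aa$ with $t_a\langle a,v_k^+\rangle\ge0$, we get $\langle w_k,\bar v\rangle\le2\langle w_k,v_k^+\rangle$. By (2.2) we also have $v_k^+\in K_0^{\mathcal B^*}(w_k)$, and the same argument gives $\langle\bar w,v_k^+\rangle\le2\langle w_k,v_k^+\rangle$. So (4.5) holds for large $k$, a contradiction.

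Combining (4.4) and (4.5), we see that pairs within distance $\rho$ of $\hat v$ satisfy

$$\|v^+-\hat v\|_G^2\le\|v-\hat v\|_G^2+3\big(\|v\|_G^2-\|v^+\|_G^2\big). \tag{4.6}$$

The set $\{v\mid\|v\|_G=1\}$ is compact modulo $\ker G$. Cover it by finitely many sets $\{v\mid\|v-\hat v_j\|_G<\rho_j/4\}$, and put $\eta:=\min_j\rho_j^2/16$. Let $v_0$ lie in the set given by $\hat v$ and $\rho$. We claim that, for $n\le N$,

$$\|v_n-\hat v\|_G^2\le\rho^2/16+3\big(1-\|v_n\|_G^2\big)\le\rho^2/4.$$

The second inequality holds because $\|v_n\|_G^2\ge1-\eta$. The first holds for $n=0$. Suppose it holds for some $n<N$. By (4.4), $\|v_{n+1}-v_n\|_G\le\sqrt\eta\le\rho/4$, so (4.6) applies and gives the inequality for $n+1$. Hence $\|v_N-v_0\|_G\le\rho/2+\rho/4\le1/2$. $\square$

**Theorem 4.2.** *There is a constant $C$ such that, whenever (4.1) has a Kuhn–Tucker point, every sequence (4.2) satisfies*

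$$\|z_{n+1}-z_n\|\le\frac{C\,d(z_0,T^{-1}(y))}{n}\quad\text{for all } n\ge1. \tag{4.7}$$

*Proof.* Put $v_k:=z_{k+1}-z_k$ and $\sigma_k:=\|v_k\|_G$. The pairs $(v_k,v_{k+1})$ are admissible, so $\sigma_k$ is nonincreasing. Kuhn–Tucker points are fixed by $F_b$, and (4.4) therefore gives

$$\|z_j-z_k\|_G\le D:=2\|G\|^{1/2}d(z_0,T^{-1}(y))\quad\text{for all } j,k.$$

Fix $n$ with $\sigma_n>0$ and put $\tau:=(1-\eta)^{-1/2}$. Partition $\{0,\dots,n\}$ into the intervals

$$I_j:=\{k\le n\mid\tau^j\sigma_n\le\sigma_k<\tau^{j+1}\sigma_n\},\qquad j\ge0.$$

Let $i$ be the first element of a nonempty $I_j$. Lemma 4.1 gives $\|v_k-v_i\|_G\le\sigma_i/2$ for all $k\in I_j$. Hence

$$D\ge\Big\|\sum_{k\in I_j}v_k\Big\|_G\ge\tfrac12(\#I_j)\,\sigma_i\ge\tfrac12(\#I_j)\,\tau^j\sigma_n .$$

Summing these bounds for $\#I_j$ yields $(n+1)\sigma_n\le2D/(1-\tau^{-1})$. Finally, $\|v_n\|\le L\sigma_{n-1}$ by (4.3). $\square$

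We now combine this rate with the results of Section 3. The link is that the primal part of (4.2) is an exact proximal sequence for varying data. Assertion (ii) concerns problems without multipliers; see [22] for that situation in general convex optimization.

**Theorem 4.3.**

(i) *There is a constant $C$ with the following property. Let $z_n=(x_n,\mu_n)$ and $z_n'=(x_n',\mu_n')$ be generated by (4.2) for $b$ and $b'$. Suppose each starting point lies within distance $R$ of a Kuhn–Tucker point of its problem. Then*

$$\sup_n\|x_n-x_n'\|\le C\Big(\|z_0-z_0'\|+\|b-b'\|+\sqrt{R\,\|b-b'\|}\Big). \tag{4.8}$$

(ii) *If (4.1) has a minimizer with finite value, then $x_n$ converges to a minimizer, whether or not a Kuhn–Tucker point exists.*

*Proof.* For $n\ge1$ define

$$b_n:=\begin{cases}b+s^{-1}(\mu_{n+1}-\mu_n)&\text{if }\theta=0,\\ b+s^{-1}(\mu_n-\mu_{n-1})+A(x_{n+1}-2x_n+x_{n-1})&\text{if }\theta=1.\end{cases}$$

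The two rows of (4.2) give

$$0\in Q(x_{n+1}-x_n)+\partial\psi(x_{n+1})+A^\top\mu_{n+1-\theta},\qquad\mu_{n+1-\theta}\in\partial\varphi(Ax_{n+1}-b_n).$$

Consequently

$$x_{n+1}=\operatorname{argmin}_x\Big\{\psi(x)+\varphi(Ax-b_n)+\tfrac12\langle Q(x-x_n),x-x_n\rangle\Big\}. \tag{4.9}$$

In the variable $Q^{1/2}x$, this is (3.4) with $\lambda_n=1$. By Proposition 2.4(ii), the function involved has finitely generated curvature jointly in this variable and $b$.

(i) Put $\varepsilon:=\|b-b'\|$, and let $C$ denote constants that may change from line to line. By (4.3) and (4.4),

$$\|z_{n+1}-z_{n+1}'\|_G\le\|z_n-z_n'\|_G+C\varepsilon .$$

Using (4.3) once more, we get

$$\|z_n-z_n'\|\le C\big(\|z_0-z_0'\|+n\varepsilon\big). \tag{4.10}$$

This settles the case $\varepsilon=0$. Otherwise let $N:=2+\lfloor\sqrt{R/\varepsilon}\rfloor$. Theorem 4.2 gives $\|b_n-b_n'\|\le\varepsilon+CR/N$ for $n\ge N$. Use (4.10) up to time $N$, and apply Theorem 3.2 to (4.9) from time $N$ on. We obtain

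$$\sup_n\|x_n-x_n'\|\le C\big(\|z_0-z_0'\|+N\varepsilon+R/N\big),$$

which implies (4.8).

(ii) Apply Lemma 2.3 at a minimizer, with the function $\psi(x)+\varphi(r)$ and the map $x\mapsto(x,Ax-b)$. It gives $\xi^k\in\partial\psi(x^k)$ and $\mu^k\in\partial\varphi(r^k)$ with

$$\xi^k+A^\top\mu^k\to0\quad\text{and}\quad r^k-Ax^k\to-b.$$

So $y$ lies in the closure of the range of $T$. If $y'\in T(\hat z_0)$, the Lipschitz continuity of $(G+T)^{-1}$ gives $\|F_b(\hat z_0)-\hat z_0\|_G\le C\|y-y'\|$. Hence there are orbits $\hat z_n$ of $F_b$ whose first step $\hat v_0$ has arbitrarily small seminorm.

Let $v_n$ and $\hat v_n$ be the steps of $z_n$ and $\hat z_n$. Applying (4.4) to $z_n-\hat z_n$ shows that $\sum_n\|v_n-\hat v_n\|_G^2<\infty$. Also, $\|\hat v_n\|_G\le\|\hat v_0\|_G$. Therefore $\|v_n\|_G\to0$, and then $v_n\to0$ by (4.3). Thus $b_n\to b$, and Corollary 3.3(ii) applies to (4.9). $\square$

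The orders in (4.7) and (4.8) are optimal for all three methods.

**Example 4.4.** Let $x\in\mathbb R$, $\psi=0$, $\varphi(r)=\sum_{i=1}^3(r_i)_+$ and $A=(1,1,-2)^\top$. Take $s=1$ and any $Q\ge6$; the choice $\theta=1$, $Q=6$ is ADMM. With $\Pi$ the projection onto $[0,1]^3$, the method reads

$$x_{n+1}=x_n-Q^{-1}A^\top\mu_{n+1-\theta},\qquad\mu_{n+1}=\Pi\big(\mu_n+A(x_{n+1}+\theta(x_{n+1}-x_n))-b\big).$$

Start from $x_0=0$ and $\mu_0=(1,1,1)$. For an integer $N\ge2$ put

$$t:=1/N,\qquad b:=t(1,1,1),\qquad b':=b+\tfrac{t^2}2(1,-1,0).$$

The origin is a Kuhn–Tucker point for both problems, so we may take $R=\sqrt3$. Note that $A^\top\mu_0=A^\top b=A^\top b'=0$.

For $b$ we have $x_n=0$ and $\mu_n=(1-nt)_+\,\mu_0$ for all $n$. Thus $\|z_N-z_{N-1}\|=\sqrt3/N$, and the order in (4.7) is attained.

For $b'$ we have $x_n'=0$ and $\mu_n'=\mu_0-nb'$ for $n<N$. Hence $\mu_{N-1}'-b'=(-t/2,t/2,0)$.

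- If $\theta=1$, then $x_N'=0$ and $\mu_N'=(0,t/2,0)$. For $n>N$ we get $x_n'=-t/(2Q)$ and $\mu_n'=0$.
- If $\theta=0$, then $x_N'=-t/(2Q+10)$ and $\mu_N'=(0,\,t/2+x_N',\,-2x_N')$. For $n>N$ we get $x_n'=x_N'$ and $\mu_n'=0$.

In both cases

$$\Big|\lim_nx_n-\lim_nx_n'\Big|\ge\frac{t}{2Q+10},\qquad\|b-b'\|=\frac{t^2}{\sqrt2}.$$

So the primal limit is not Hölder continuous of any order greater than $1/2$ on any neighborhood of $b=0$. The dual limit is discontinuous at $b=0$, where it equals $\mu_0$. For the same problem, the solution set and the sequence (1.2) are globally Lipschitz in $b$, by Corollary 3.3 and Theorem 3.2.
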